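# Optimal Regret for Distributed Adversarial Bandits: An Exact-Gossip Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed adversarial bandits, each of $N$ networked agents sees only a local loss but is charged the average loss of the network. Qiu, Zhang and Cesa-Bianchi (2026) determined the minimax regret up to logarithmic factors. We determine it up to a universal constant. With $K$ arms and $T$ rounds, its worst case over gossip matrices of spectral gap $\rho\le1/2$ is
$$\Theta\Big(\min\Big\{T,\ \sqrt{\big(\rho^{-1/2}\log(1+N\sqrt\rho)\,\log K+\tfrac KN\big)T}\Big\}\Big).$$
This improves both their upper bound and their lower bound. The rate is attained by a gossip algorithm that does not know $T$. Without retuning, the same algorithm replaces $T$ in the communication term by the variation of the average loss. On heterogeneous stochastic instances with gaps $\delta(k)$, its regret is $O\big(\sum_{k\ne k^\star}\frac{\log(NT)}{N\delta(k)}+\frac DK\sum_k\delta(k)\big)$, where $D$ is the diameter of the network. Both terms are necessary, which answers a question of Qiu et al.

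## 1 Introduction

In a distributed bandit problem, a group of agents must find an action that is good on average over the group. An agent learns only its own loss for the action it played, and it can talk only to its neighbors. Regret therefore has two sources: information is partial, and it takes time to cross the network.

Yi and Vojnović (2023) obtained regret of order $T^{2/3}$ for adversarial losses. Qiu et al. (2026) reduced the exponent to $1/2$. Their main theorem and their lower bound are, respectively,
$$O\Big(\sqrt{\big(\rho^{-1/2}\log(KNT)+\tfrac KN\big)T\log K}\Big)\qquad\text{and}\qquad\Omega\Big(\sqrt{\big(\rho^{-1/2}\log K+\tfrac KN\big)T}\Big).$$
A second algorithm of theirs removes the $\log K$ multiplying $K/N$, but keeps $\log(KNT)$. So even on a fixed network, these bounds do not decide between $\sqrt T$ and $\sqrt{T\log T}$. Their guarantee for stochastic losses contains a term of order $\sum_{k\ne k^\star}\log^2(KNT)/(\rho\,\delta(k)\log K)$, which does not decrease with $N$. This leads us to ask:

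> *What is the exact order of the minimax regret, and can one algorithm attain it while paying less for communication on easier losses?*

**Contributions and technical challenges.** Let
$$\Lambda=\rho^{-1/2}\log(1+N\sqrt\rho).$$
We prove three guarantees for a single anytime algorithm.

- Its regret is $O(\sqrt{(\Lambda\log K+K/N)T})$ (Theorem 2). A matching lower bound holds for all $N,K,T$ and $\rho\le1/2$, up to truncation at $T$ (Corollary 9). In particular, the logarithm of $N$ is necessary.
- The communication term scales with the variation of the average loss, however much the local losses fluctuate (Theorem 5).
- On stochastic losses, it obtains the full factor $1/N$ and an additive network cost independent of $T$ (Theorem 6). Both terms are tight (Theorem 10).

The first obstacle is that importance-weighted estimates can be as large as $KT$, so averaging them accurately costs $\log(KT)$. We instead gossip small integer counts and apply the importance weights afterwards. Counts can be summed exactly, so all agents hold identical states and no forced exploration is needed.

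The second obstacle is that protection against delay calls for strong regularization, which wastes the $N$ observations per round when losses are benign. We use two regularizers with separate roles. A weak Tsallis entropy pays for the sampling noise. A Shannon entropy, whose weight starts at zero and is tuned online, pays for changes in the average loss. The constant part of the loss contributes only a telescoping sum.

### 1.1 Related works

**Distributed online learning.** The closest work is Qiu et al. (2026). We keep their architecture, in which agents play in blocks and mix the previous block's data, as in Wan et al. (2024), and alternate between two learners, as in Joulani et al. (2013). With full information, Wan et al. (2024) already avoid $\log T$, obtaining a per-agent rate of $\rho^{-1/4}\sqrt{T\log N}$. Our communication lower bound uses the idea of placing the informative losses at distant agents (Yi and Vojnović, 2023; Wan et al., 2024), together with the repeated losses of Weinberger and Ordentlich (2002).

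**Distributed stochastic bandits.** Zhang et al. (2025) obtain $O(\sum_k\frac{\log T}{N\delta(k)}+K\sqrt N/\rho)$ using messages in addition to gossip. Martínez-Rubio et al. (2019) obtain an additive term $\rho^{-1/2}K\log N$ when all agents have the same means. Neither result covers adversarial losses.

**Delays and adaptive regularization.** The Tsallis–Shannon regularizer for delayed bandits is due to Zimmert and Seldin (2020). Masoudian et al. (2022) and Qiu et al. (2026) also use it, with weights that do not depend on the losses. We tune the Shannon weight by the AdaHedge rule (de Rooij et al., 2014), which Hadiji and Stoltz (2023) applied to bandits with unknown range. We also borrow the self-bounding argument of Zimmert and Seldin (2021), the idea of variation bounds (Hazan and Kale, 2010), and the telescoping of a fixed loss from composite optimization (Duchi et al., 2010). For a single delayed learner, the delay times the average gap appears as a lower bound in Lancewicki et al. (2021). Schlisselberg et al. (2025) attain it, with an extra $\sqrt{\log T}$ in their adversarial bandit term.

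**Exact consensus.** Finite-time averaging is classical (Sundaram and Hadjicostis, 2007), and rounding an approximate average of integers is folklore. Lemma 1(b) is the gather-and-distribute scheme (see Hendrickx et al., 2014). Lemma 1(c) adapts the polynomial argument of Chung et al. (1994). Replacing a bounded loss by a random bit follows Agrawal and Goyal (2012).

## 2 Preliminaries

Throughout, $N,K\ge2$, $\log$ is the natural logarithm, and $O,\Omega,\Theta$ hide universal constants only. We write $\Delta(K)$ for the simplex, $e_k$ for its vertices, and $\mathbf 1$ for the all-one vector.

**Gossip protocol.** A gossip matrix $W\in\mathbb R^{N\times N}$ is symmetric and doubly stochastic, with spectral gap $\rho=1-\sigma_2(W)>0$, where $\sigma_2$ is the second largest singular value. Its graph $G$ joins $i\ne j$ when $W(i,j)>0$, and $D$ is the diameter of $G$. In a gossip step, each agent $j$ submits $x(j)\in\mathbb R^K$ and agent $i$ receives $\sum_jW(i,j)x(j)$. As in Qiu et al. (2026), the agents know $W$. Accelerated gossip (Liu and Morse, 2011) is the recursion
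$$x^{b+1}(i)=(1+\kappa)\sum_jW(i,j)x^b(j)-\kappa x^{b-1}(i),\qquad x^{-1}=x^0.\tag{1}$$

**Distributed $K$-armed bandits.** In round $t$, the adversary fixes $\ell_t(i)\in[0,1]^K$ for every agent $i$. Each agent draws an arm $A_t(i)$ and sees $\ell_t(i,A_t(i))$. One gossip step follows. With $\bar\ell_t=\frac1N\sum_i\ell_t(i)$, the pseudo-regret is
$$\mathrm{Reg}_T=\max_{i\in[N]}\max_{k\in[K]}\mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t(i))-\bar\ell_t(k)\big).$$
Our upper bounds allow $\ell_t$ to depend on earlier rounds. Our lower bounds use oblivious losses and allow arbitrary messages along the edges of $G$.

**Reference vectors.** A reference vector is any $\delta\in[0,1]^K$ with $\delta(k^\star)=0$ for some arm $k^\star$. Put $\bar\delta=\frac1K\sum_k\delta(k)$. Using the seminorm $\|x\|_\circ=\min_c\|x-c\mathbf 1\|_\infty$, define
$$C_T(\delta)=\mathbb E\sum_{t\le T}\|\bar\ell_t-\delta\|_\circ,\qquad Q_T(\delta)=\mathbb E\sum_{t\le T}\|\bar\ell_t-\delta\|_\circ^2.$$
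Then $Q_T(\delta)\le C_T(\delta)\le T$. For $p,q\in\Delta(K)$,
$$|\langle p-q,x\rangle|\le\|p-q\|_1\|x\|_\circ\le2\|x\|_\circ.\tag{2}$$

**Stochastic environments.** Here the vectors $\ell_t(i)$ are independent over $(t,i)$, with means $\mu(i)$ that may differ between agents. With $\bar\mu=\frac1N\sum_i\mu(i)$, the gap vector is $\delta(k)=\bar\mu(k)-\min_{k'}\bar\mu(k')$.

## 3 Distributed $K$-armed Bandits: An Exact Reduction to a Single Learner

Call an integer $B\ge1$ *admissible* if some routine of at most $B$ gossip steps gives every agent the exact sum $\sum_jc(j)$, for all inputs $c(j)\in\{0,\dots,B\}^K$. The next lemma is proved in Appendix A.

**Lemma 1.**

(a) *$B=\lceil6\rho^{-1/2}\log(15N/\rho)\rceil$ is admissible. The routine runs (1) from $x^0=c$ with $\kappa=(1-\sqrt\rho/2)^2$, and rounds $Nx^B(i)$ to the nearest integer vector.*

(b) *$B=2D$ is admissible.*

(c) *$D\le9\Lambda$.*

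Routine (a) needs no global information beyond $N$ and $\rho$. Its length is already of order $\Lambda$ when $\rho\ge N^{-a}$ for a fixed $a<2$, with a constant depending on $a$. Routine (b) uses distances in $G$ to decide what each agent submits, and has length $O(\Lambda)$ for every $\rho$.

> **Algorithm 1: Exact reduction (agent $i$).**
>
> *Input:* an admissible $B$ and its summation routine. Create copies $0$ and $1$ of Algorithm 2 with $n=NB$.
>
> For each block $\tau=1,2,\dots$ of $B$ rounds:
> 1. Get a distribution $p$ from copy $\tau\bmod2$, and set $c_\tau(i)=0$.
> 2. In each round $t$ of the block, play $A_t(i)\sim p$. Draw a bit $Y_t(i)$ with mean $\ell_t(i,A_t(i))$, and add it to $c_\tau(i,A_t(i))$. All draws use fresh private randomness.
> 3. If $\tau\ge2$, use this block's gossip steps to compute $\sum_jc_{\tau-1}(j)$. Pass the sum to copy $(\tau-1)\bmod2$.

Each copy receives its feedback before it is queried again. Algorithm 2 is deterministic, so all agents use the same distribution in every round. Its regularizer combines the nonnegative functions
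$$h(q)=2\Big(\sum_k\sqrt{q(k)}-1\Big),\qquad\mathrm{Ent}(q)=-\sum_kq(k)\log q(k).$$

> **Algorithm 2: Follow the regularized leader with an adaptive Shannon weight.**
>
> *Input:* $n$. Set $\hat G_0=0$ and $\lambda_1=0$.
>
> For each stage $s=1,2,\dots$:
> 1. Set $\beta_s=\sqrt{32(s+\log n)/n}$ and $\psi_s=-\beta_sh-\lambda_s\mathrm{Ent}$. Define $\Phi_s(z)=\min_{q\in\Delta(K)}\{\langle z,q\rangle+\psi_s(q)\}$.
> 2. Output the minimizer $p_s$ for $z=\hat G_{s-1}$, and receive counts $S_s$.
> 3. Set $\hat g_s(k)=S_s(k)/(np_s(k))$ and $\hat G_s=\hat G_{s-1}+\hat g_s$.
> 4. Set $\gamma_s=\Phi_s(\hat G_{s-1})+\langle p_s,\hat g_s\rangle-\Phi_s(\hat G_s)$ and $\lambda_{s+1}=\lambda_s+\gamma_s/(2\log K)$.

Since $\beta_s>0$, the minimizer is unique and has positive coordinates. By symmetry, $p_1$ is uniform.

**Theorem 2.** *For every admissible $B$ and every $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\Big(\sqrt{\big(B\log K+\tfrac KN\big)T}\Big).$$
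*In particular, $B=2D$ gives $\mathrm{Reg}_T=O\big(\sqrt{(\Lambda\log K+K/N)T}\big)$.*

**Proof sketch of Theorem 2.** Fix one copy and a reference vector $\delta$. Let $g_s$ be the average of $\bar\ell_t$ over the block of stage $s$, and let $\mathbb E_s$ condition on all rounds before that block. Define
$$\xi_s=\hat g_s-g_s,\qquad\varepsilon_s=\|g_s-\delta\|_\circ,\qquad a_s=\sum_{k\ne k^\star}\sqrt{\frac{p_s(k)}{ns}}\le\sqrt{\frac K{ns}}.$$
We split the feedback as $\hat g_s=\delta+(g_s-\delta)+\xi_s$. The first step shows that the Tsallis term alone absorbs the noise, although $\beta_s$ may be much smaller than $1$. The Bregman divergence of $-h$ is
$$d_h(q,p)=\sum_k\frac{(\sqrt{q(k)}-\sqrt{p(k)})^2}{\sqrt{p(k)}}.$$

**Lemma 3.** *Let $\Xi_s=\max_{q\in\Delta(K)}\{\langle p_s-q,\xi_s\rangle-\beta_sd_h(q,p_s)\}\ge0$. Then $\mathbb E_s\xi_s=0$ and*
$$\mathbb E_s\Xi_s\le\sqrt2\,a_s+6Ke^{-s}/n.$$

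The second step telescopes the contribution of $\delta$ and charges $g_s-\delta$ to the Shannon term.

**Lemma 4.** *For $M\ge1$, let $R=\max_k\mathbb E\sum_{s\le M}\langle p_s-e_k,g_s\rangle$ and*
$$X=\min\Big\{\bar\delta+2\sum_{s\le M}\varepsilon_s,\ \ \frac32+\Big(2\log K\sum_{s\le M}\varepsilon_s^2\Big)^{1/2}\Big\}.$$
*Then*
$$R\le3\,\mathbb EX+37\,\mathbb E\sum_{s\le M}a_s+36\sqrt{\frac{K(1+\log n)}n}+\frac{11K}n.$$

Each copy runs for about $M=T/(2B)$ stages. Unless the trivial bound $T$ already suffices, Lemma 4 gives $R=O(\sqrt{M\log K}+\sqrt{KM/n})$. Multiplying by $B$ yields Theorem 2. Full proofs are in Appendices B and C.

## 4 Adaptive Bounds for Distributed $K$-armed Bandits

The algorithm does not use the reference vector, so we may choose it to fit the losses. Both results below concern the algorithm of Theorem 2, with any admissible $B$. They are proved in Appendix C.

### 4.1 Variation Bound

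**Theorem 5.** *For every $T$ and every reference vector $\delta$,*
$$\mathrm{Reg}_T=O\Big(\sqrt{KT/N}+\sqrt{B\,Q_T(\delta)\log K}+B\log K\Big).$$

Only the average loss enters $Q_T$. If that average is constant in time, the network costs an additive $B\log K$, whatever the local losses do.

### 4.2 Best of Both Worlds

**Theorem 6.** *Let $\delta$ be a reference vector with $\delta(k)>0$ for $k\ne k^\star$, and put $\mathcal H=\sum_{k\ne k^\star}\frac{\log(NT)}{N\delta(k)}$. For every $T$ and every adversary,*
$$\mathrm{Reg}_T=O\Big(\mathcal H+B\bar\delta+\sqrt{(\mathcal H+B\log K)\,C_T(\delta)}\Big).$$
*In a stochastic environment with gap vector $\delta$,*
$$\mathrm{Reg}_T=O\Big(\sum_{k\ne k^\star}\frac{\log(NT)}{N\delta(k)}+B\bar\delta\Big).$$

Under the same assumption of a unique best arm, Qiu et al. (2026) obtain
$$O\Big(\sum_{k\ne k^\star}\Big[\frac{B_0\log(T/B_0)}{N\delta(k)}+\frac{B_0^2}{\delta(k)\log K}\Big]+B_0^2\log K\Big),\qquad B_0=\Theta(\rho^{-1/2}\log(KNT)).$$
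In our stochastic bound, the block length no longer multiplies the inverse gaps, and it enters linearly.

## 5 Lower Bound

The proofs for this section are in Appendix D. We begin with a bound that holds on every network.

**Theorem 7.** *For every $W,K,T$ and every algorithm, some oblivious loss sequence gives*
$$\mathrm{Reg}_T=\Omega\Big(\min\Big\{T,\sqrt{\big(D\log K+\tfrac KN\big)T}\Big\}\Big).$$

Subdivided expanders show that Lemma 1(c) is sharp.

**Lemma 8.** *For all $N\ge2$ and $\rho\in(0,1/2]$, some $N\times N$ gossip matrix has spectral gap exactly $\rho$ and $D=\Omega(\Lambda)$.*

Together with Theorem 2 and the trivial bound $\mathrm{Reg}_T\le T$, these results give the minimax rate.

**Corollary 9.** *For each $W$, the minimax regret is $\Theta(\min\{T,\sqrt{(D\log K+K/N)T}\})$. Its supremum over $N\times N$ gossip matrices with spectral gap $\rho\le1/2$ is*
$$\Theta\Big(\min\Big\{T,\sqrt{\big(\Lambda\log K+\tfrac KN\big)T}\Big\}\Big).$$

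The last result treats stochastic losses. Write $\log_+x=\max\{0,\log x\}$.

**Theorem 10.** *Fix $W,K,T$ and an algorithm with regret at most $\bar R$ in every stochastic environment. Let $\delta$ be a reference vector with $0<\delta(k)\le1/4$ for $k\ne k^\star$. Some stochastic environment whose gap vector is a permutation of $\delta$ gives*
$$\mathrm{Reg}_T\ge\frac1{32}\sum_{k\ne k^\star}\frac{\log_+\big(T\delta(k)/(8\bar R)\big)}{N\delta(k)}+\frac14\min\{T,D\}\,\bar\delta.$$

Suppose $T\ge N$ and $T\delta(k)/(8\bar R)\ge T^\alpha$ for all $k\ne k^\star$, where $\alpha\in(0,1)$. Then this matches the stochastic bound of Theorem 6, with $B=2D$, within a factor $O(1/\alpha)$.

## Appendix A. Omitted Proof Details for Lemma 1

Put $\omega=1-\sqrt\rho/2$ and $\sigma=2\omega/(1+\omega^2)$. Since $1-\sigma\le\rho/4$, the eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[-\sigma,\sigma]$. Let $\mathsf T_b$ and $\mathsf U_b$ be the Chebyshev polynomials of the first and second kinds. On $[-1,1]$ they satisfy $|\mathsf T_b|\le1$ and $|\mathsf U_b|\le b+1$.

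**Part (a).** Recursion (1) gives $x^b=P_b(W)x^0$, where
$$P_b(y)=\omega^b\big(\mathsf U_b(y/\sigma)-\omega\mathsf U_{b-1}(y/\sigma)\big).$$
Indeed, $P_0=1$ and $P_1(y)=(1+\omega^2)y-\omega^2$, and the Chebyshev recurrence gives $P_{b+1}=(1+\omega^2)yP_b-\omega^2P_{b-1}$. It follows that $P_B(1)=1$ and $|P_B|\le3Be^{-B\sqrt\rho/2}$ on $[-\sigma,\sigma]$.

For a fixed arm, the vector of inputs has Euclidean norm at most $B\sqrt N$. Put $z=B\sqrt\rho\ge6\log(15N/\rho)$. Using $z^2e^{-z/4}\le9$,
$$\Big|Nx^B(i,k)-\sum_jc(j,k)\Big|\le3B^2N^{3/2}e^{-z/2}\le\frac{27N^{3/2}}\rho e^{-z/4}\le\frac{27}{15^{3/2}}<\frac12.$$
Rounding therefore recovers the sum.

**Part (b).** Let $V_b$ be the set of agents at distance $b$ from agent $1$, for $0\le b\le b_{\max}\le D$. For $j\in V_b$ with $b\ge1$, put $w_j=\sum_{i\in V_{b-1}}W(i,j)>0$. Start with $y(j)=c(j)$.

For $b=b_{\max},\dots,1$, each $j\in V_b$ submits $y(j)/w_j$ and all other agents submit zero. Each $i\in V_{b-1}$ adds what it receives to $y(i)$. The amounts added total $\sum_{j\in V_b}y(j)$, so agent $1$ ends with $S=\sum_jc(j)$.

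Next, for $b=1,\dots,b_{\max}$, the agents in $V_{b-1}$ submit $S$ and all others submit zero. Each $j\in V_b$ receives $w_jS$ and divides by $w_j$. At most $2D$ steps are used in total.

**Part (c).** Put $x=N\sqrt\rho$. If $x\le1$, then $\Lambda\ge N\log2\ge D\log2$.

Otherwise let $m=\lceil\rho^{-1/2}\rceil\le N$, and take two vertices at distance $D$. By connectivity, there are sets $A$ and $A'$ of $m$ vertices lying within distance $m-1$ of the first and second vertex, respectively. Set
$$b=\lfloor2\rho^{-1/2}\log(2x)\rfloor+1,\qquad P(y)=\mathsf T_b(y/\sigma)/\mathsf T_b(1/\sigma).$$
Then $P(1)=1$. Since $\mathsf T_b(1/\sigma)=(\omega^b+\omega^{-b})/2$, we have $|P|\le2\omega^b<1/x\le m/N$ on $[-\sigma,\sigma]$. Hence
$$\mathbf 1_A^\top P(W)\mathbf 1_{A'}\ge m^2/N-2\omega^bm>0.$$
As $P$ has degree $b$, the two sets are within distance $b$. Therefore
$$D\le2(m-1)+b\le\rho^{-1/2}(3+2\log(2x))\le9\Lambda.\qquad\blacksquare$$

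## Appendix B. Omitted Proof Details for the Single Learner

### B.1 Proof of Lemma 3

We drop the stage index from $p,\xi,\beta$. Fix $k$ and let $Z_{t,i}=Y_t(i)\mathbb 1\{A_t(i)=k\}$. Reveal the $n$ pairs $(t,i)$ of the block in lexicographic order, revealing each round's losses before its actions. Conditionally on what precedes it, $Z_{t,i}$ is Bernoulli with mean $\nu_{t,i}=p(k)\ell_t(i,k)\le p(k)$. Moreover,
$$np(k)\xi(k)=\sum_{t,i}(Z_{t,i}-\nu_{t,i}).$$
The summands are martingale differences, so
$$\mathbb E_s\xi(k)=0,\qquad\mathbb E_s\xi(k)^2\le\frac1{np(k)}.\tag{3}$$
A Bernoulli variable $Z$ with mean $\nu$ satisfies $\mathbb Ee^{-x(Z-\nu)}\le e^{\nu x^2/2}$ for $x\ge0$. Chernoff's method gives the first bound below, and the Azuma–Hoeffding inequality gives the second:
$$\mathbb P_s(\xi(k)\le-x)\le e^{-np(k)x^2/2},\qquad\mathbb P_s(\xi(k)\ge x)\le e^{-2np(k)^2x^2}.\tag{4}$$

Let $c=\xi(k^\star)$ if $p(k^\star)>1/2$, and let $c=0$ otherwise. For $q\in\Delta(K)$, define
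$$v_k=c-\xi(k),\qquad w_k=\frac\beta{2\sqrt{p(k)}},\qquad u_k=\sqrt{q(k)}-\sqrt{p(k)}.$$
We have $u_k^2\le1$. Also $v_k\le3$, because $c\le2$ and $\xi(k)\ge-1$. The differences $q(k)-p(k)=2\sqrt{p(k)}u_k+u_k^2$ sum to zero, so
$$\langle p-q,\xi\rangle-\beta d_h(q,p)=\sum_k\Big[\big(2\sqrt{p(k)}v_ku_k-w_ku_k^2\big)+(v_k-w_k)u_k^2\Big].$$
Maximizing the first quadratic over $u_k$ yields
$$\Xi_s\le\frac2\beta\sum_kp(k)^{3/2}v_k^2+3\sum_k\mathbb 1\{v_k>w_k\}.\tag{5}$$

**Bounding the first sum in (5).** If $p(k^\star)\le1/2$, then $\sum_k\sqrt{p(k)}\le2\sum_{k\ne k^\star}\sqrt{p(k)}$, and (3) bounds $\mathbb E_sv_k^2$ directly. If $p(k^\star)>1/2$, then $v_{k^\star}=0$, and for $k\ne k^\star$,
$$\mathbb E_sv_k^2\le\frac2{np(k^\star)}+\frac2{np(k)}\le\frac4{np(k)}.$$
In both cases, the first term of (5) has conditional expectation at most $\frac8{n\beta}\sum_{k\ne k^\star}\sqrt{p(k)}\le\sqrt2\,a_s$.

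**Bounding the second sum in (5).** The event $v_k>w_k$ requires $c>\beta/4$ or $\xi(k)<-\beta/(4\sqrt{p(k)})$. By (4), each has probability at most $e^{-n\beta^2/32}=e^{-s}/n$. The second term therefore has conditional expectation at most $6Ke^{-s}/n$. $\blacksquare$

### B.2 Proof of Lemma 4

Evaluating the objective of $\Phi_s(\hat G_s)$ at $p_s$ shows that $\gamma_s\ge0$. Since $\hat g_s\ge0$, we also have $\gamma_s\le\langle p_s,\hat g_s\rangle=\sum_kS_s(k)/n\le1$. In particular, $\lambda_s$ is nondecreasing and $\psi_{s+1}\le\psi_s$.

Put $\beta_0=0$ and $\pi_s=(\beta_s-\beta_{s-1})h(p_s)\ge0$. As $\mathrm{Ent}\le\log K$,
$$\psi_s(p_{s+1})-\psi_{s+1}(p_{s+1})\le\pi_{s+1}+\gamma_s/2.\tag{6}$$

**Regret in terms of $\gamma_s$.** Summing the definition of $\gamma_s$ gives
$$\sum_{s\le M}\langle p_s,\hat g_s\rangle=\sum_{s\le M}\gamma_s+\Phi_M(\hat G_M)-\Phi_1(0)+\sum_{s<M}\big(\Phi_s(\hat G_s)-\Phi_{s+1}(\hat G_s)\big).$$
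Here $\Phi_M(\hat G_M)\le\hat G_M(k)$ for every $k$, and $-\Phi_1(0)=\pi_1$. Each term of the last sum is at most the left side of (6). Hence
$$\sum_{s\le M}\langle p_s-e_k,\hat g_s\rangle\le\frac32\sum_{s\le M}\gamma_s+\sum_{s\le M}\pi_s.\tag{7}$$

**A one-stage bound.** Since $p_s$ is an interior minimizer, every $q\in\Delta(K)$ satisfies
$$\langle\hat G_{s-1},q\rangle+\psi_s(q)=\Phi_s(\hat G_{s-1})+\beta_sd_h(q,p_s)+\lambda_s\mathrm{KL}(q\|p_s).$$
By (6),
$$\Phi_s(\hat G_s)\ge\Phi_{s+1}(\hat G_s)\ge\langle\hat G_s,p_{s+1}\rangle+\psi_s(p_{s+1})-\pi_{s+1}-\gamma_s/2.$$
Insert both relations, with $q=p_{s+1}$, into the definition of $\gamma_s$:
$$\frac{\gamma_s}2\le\langle p_s-p_{s+1},\hat g_s\rangle-\beta_sd_h(p_{s+1},p_s)-\lambda_s\mathrm{KL}(p_{s+1}\|p_s)+\pi_{s+1}.$$
Now write $\hat g_s=\delta+(g_s-\delta)+\xi_s$, and let $r_s=\langle p_s,\delta\rangle\in[0,1]$. Pair $\xi_s$ with $d_h$. Pair $g_s-\delta$ with the KL term, using (2) and Pinsker's inequality. This gives
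$$\frac{\gamma_s}2\le r_s-r_{s+1}+\Xi_s+\pi_{s+1}+\min\Big\{2\varepsilon_s,\frac{\varepsilon_s^2}{2\lambda_s}\Big\},\tag{8}$$
where the second entry of the minimum is omitted if $\lambda_s=0$.

**Summing (8).** Let $U=\sum_{s\le M}(\Xi_s+\pi_{s+1})$. Since $r_1=\bar\delta$, the first entry of the minimum gives
$$\sum_{s\le M}\gamma_s\le2\Big(\bar\delta+2\sum_{s\le M}\varepsilon_s\Big)+2U.$$

For the second entry, fix $\theta>0$. Let $s_0$ be the first stage with $\sum_{s\le s_0}\gamma_s>\theta$, or $M$ if there is no such stage up to $M$. The stages up to $s_0$ contribute at most $\theta+1$. Each later stage has $\lambda_s\ge\theta/(2\log K)$. Summing (8) over the later stages yields
$$\sum_{s\le M}\gamma_s\le\theta+3+2U+\frac{2\log K}\theta\sum_{s\le M}\varepsilon_s^2.$$
This holds on every sample path for every $\theta$, so we may minimize over $\theta$. Together, the two bounds give $\sum_{s\le M}\gamma_s\le2X+2U$.

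**Conclusion.** Substitute this into (7) and take expectations, using $\mathbb E_s\xi_s=0$:
$$R\le\mathbb E\Big[3X+3\sum_{s\le M}\Xi_s+\pi_1+4\sum_{s=2}^M\pi_s+3\pi_{M+1}\Big].$$
For $s\ge2$, we have $\beta_s-\beta_{s-1}\le4/\sqrt{ns}$ and $h(p_s)\le2\sum_{k\ne k^\star}\sqrt{p_s(k)}$. Thus $\pi_s\le8a_s$, and in particular $\pi_{M+1}\le8\sqrt{K/n}$. Also $\pi_1\le12\sqrt{K(1+\log n)/n}$. Lemma 3 finishes the proof, since $3\sqrt2+32\le37$ and $18/(e-1)\le11$. $\blacksquare$

## Appendix C. Omitted Proof Details for Theorems 2, 5 and 6

Fix $\delta$, and abbreviate $C=C_T(\delta)$ and $Q=Q_T(\delta)$. For $T\ge B$, put $M=\lceil T/(2B)\rceil$, so that $T\le2BM\le3T$. For the analysis, extend the game to $2BM$ rounds by setting $\ell_t(i)=\delta$ for $t>T$. This does not affect the first $T$ rounds. By convexity of $\|\cdot\|_\circ$ and of its square, each copy satisfies
$$\mathbb E\sum_{s\le M}\varepsilon_s\le C/B,\qquad\mathbb E\sum_{s\le M}\varepsilon_s^2\le Q/B\le C/B.\tag{9}$$
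Let $k^\circ$ minimize $\mathbb E\sum_{t\le T}\bar\ell_t(k)$. Each added round contributes at least $-\delta(k^\circ)$ to the regret against $k^\circ$. Writing $R^{(0)}$ and $R^{(1)}$ for the values of $R$ for the two copies, we obtain
$$\mathrm{Reg}_T\le B\big(R^{(0)}+R^{(1)}\big)+2B\delta(k^\circ).\tag{10}$$

### C.1 Proofs of Theorems 5 and 2

Since $\mathrm{Reg}_T\le T$, both theorems are trivial unless $T\ge2B\log K$ and $T\ge K/N$. Assume both. Then $T\ge B$, $M\ge\log K$ and $K/n\le2M$. Also $\log n=\log K+\log(n/K)\le M+n/K$. Consequently,
$$\sum_{s\le M}a_s\le2\sqrt{\frac{KM}n},\qquad\frac Kn\le\sqrt{\frac{2KM}n},\qquad\frac{K(1+\log n)}n\le\frac{2KM}n+1.$$
Lemma 4, (9) and Jensen's inequality give
$$R=O\Big(1+\sqrt{Q\log K/B}+\sqrt{KM/n}\Big).$$
Since $B\sqrt{KM/n}=O(\sqrt{KT/N})$, Theorem 5 follows from (10). Theorem 2 follows because $Q\le T$ and $B\log K\le\sqrt{BT\log K}$. Its last claim uses Lemma 1(b) and (c). $\blacksquare$

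### C.2 Proof of Theorem 6

If $T<B$, play is uniform. By (2) and $C\le T$,
$$\mathrm{Reg}_T\le T\bar\delta+2C\le B\bar\delta+2\sqrt{BC}.$$

Now let $T\ge B$, and put $H=\sum_{k\ne k^\star}1/\delta(k)$ and $x=C/B$. Both $H(1+\log n)/n$ and $H(1+\log M)/n$ are at most $3\mathcal H/B$. We bound the terms of Lemma 4 in turn.

**The last two terms.** We have $K\le2H$. Cauchy–Schwarz gives $K\bar\delta H\ge(K-1)^2$, so also $K\le4\bar\delta H$. Therefore
$$\frac Kn\le\frac{6\mathcal H}B,\qquad\sqrt{\frac{K(1+\log n)}n}\le\bar\delta+\frac{3\mathcal H}B.$$

**The term $X$.** By (9),
$$\mathbb EX\le\min\big\{\bar\delta+2x,\ \tfrac32+\sqrt{2x\log K}\big\}\le\bar\delta+O(\sqrt{x\log K}).$$
The last step uses the first entry when $x\le1$ and the second when $x>1$.

**The sum of the $a_s$.** Comparing with $k^\star$ and using (2) gives $\mathbb E\sum_{s\le M}\langle p_s,\delta\rangle\le R+2x$. By Cauchy–Schwarz and Jensen's inequality,
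$$\mathbb E\sum_{s\le M}a_s=\mathbb E\sum_{s\le M}\sum_{k\ne k^\star}\frac{\sqrt{p_s(k)\delta(k)}}{\sqrt{ns\,\delta(k)}}\le\sqrt{(R+2x)\frac{3\mathcal H}B}.$$

**Combining the terms.** We may assume $R>0$. Insert these bounds into Lemma 4, and absorb the multiple of $\sqrt{R\mathcal H/B}$ into $R/2+O(\mathcal H/B)$. This gives
$$R=O\Big(\bar\delta+\mathcal H/B+\sqrt{(\mathcal H/B+\log K)\,x}\Big).$$
Optimality of $k^\circ$ and (2) imply $T\delta(k^\circ)\le2C$. Hence $B\delta(k^\circ)\le\min\{B,2C\}\le\sqrt{2BC}$. The first claim now follows from (10).

**Stochastic environments.** The algorithm uses the losses only through the bits $Y_t(i)$. Given the past and the current actions, these bits are independent with means $\mu(i,A_t(i))$. The actions therefore have the same law as under the constant losses $\ell_t(i)=\mu(i)$, and the regret is the same. For those losses $C_T(\delta)=0$, so the first claim applies. $\blacksquare$

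## Appendix D. Omitted Details in Section 5

Take two agents at distance $D$. The balls of radius $\lceil D/2\rceil-1$ around them are disjoint, so one ball contains at most $N/2$ agents. Thus there is an agent $u$ and a set $F$ of at least $N/2$ agents, all at distance at least $\lceil D/2\rceil$ from $u$. Put $L=\min\{T,\lceil D/2\rceil\}$. Information moves one edge per round, so a loss observed in $F$ in round $t$ cannot affect the action of $u$ before round $t+L$.

### D.1 Proof of Theorem 7

It suffices to force each of the two terms separately.

**The bandit term.** We use the following result of Auer et al. (2002, Theorem 5.1 and its proof). For every $K$-armed policy making $m$ pulls, some Bernoulli instance has pseudo-regret at least $\frac1{20}\min\{m,\sqrt{Km}\}$.

Give all agents independent Bernoulli losses with the same means. The whole network is then one policy making $NT$ pulls, and its pseudo-regret is the sum of the agents' pseudo-regrets. For some instance, one agent therefore has regret at least $\frac1{20}\min\{T,\sqrt{KT/N}\}$. Since $\mathbb E\min_k\le\min_k\mathbb E$, some fixed realization of the losses gives at least this regret.

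**The communication term.** Let
$$J=\lfloor T/L\rfloor,\qquad d=\min\{J,\lfloor\log_2K\rfloor\},\qquad w=\lfloor J/d\rfloor.$$
Choose a surjection $\chi:[K]\to\{-1,1\}^d$. Index the first $dw$ consecutive intervals of $L$ rounds by $(a,b)\in[d]\times[w]$, and draw independent uniform signs $\zeta_{ab}$. In interval $(a,b)$, every agent in $F$ has loss $(1-\zeta_{ab}\chi_a(k))/2$ on arm $k$. All other losses are zero.

The actions of $u$ in interval $(a,b)$ are independent of $\zeta_{ab}$, while the best arm matches the sign of $\sum_b\zeta_{ab}$ for every $a$. Khintchine's inequality gives $\mathbb E|\sum_b\zeta_{ab}|\ge\sqrt{w/2}$. Averaged over the signs, the regret of $u$ is therefore
$$\frac{|F|L}{2N}\sum_a\mathbb E\Big|\sum_b\zeta_{ab}\Big|\ge\frac{Ld}4\sqrt{\frac w2}\ge\frac L8\sqrt{dJ}.$$
If $d=J$, this is at least $T/16$. Otherwise $L=\lceil D/2\rceil$, and it is $\Omega(\sqrt{DT\log K})$. Some fixed choice of signs attains the average. $\blacksquare$

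### D.2 Proof of Lemma 8

Call the second smallest Laplacian eigenvalue of a graph its *Laplacian gap*. We use the existence of cubic expanders: for a universal $c_0>0$ and every $q\ge2$, some $3$-regular graph on $2q$ vertices has Laplacian gap at least $c_0$. This follows from Friedman (2008) for large $q$. For the finitely many remaining $q$, any connected cubic graph will do.

Put $m=\lfloor\rho^{-1/2}\rfloor\ge\rho^{-1/2}/2$. We first build a graph $G_0$ with $N$ vertices, degrees at most $3$, diameter $\Omega(\Lambda)$, and Laplacian gap at least $c_1/m^2$ for a universal $c_1>0$.

**The case $N<6m$.** Take a path. Its diameter is $N-1\ge\Lambda/2$, and its Laplacian gap is $4\sin^2(\pi/(2N))\ge1/(9m^2)$.

**The case $N\ge6m$.** Let $q=\lfloor N/(3m)\rfloor\ge2$. Replace each edge of a cubic expander on $2q$ vertices by a path with between $m$ and $2m$ edges. The number of vertices can be any integer in $[3qm-q,\,6qm-q]$. This interval contains $N$, so we choose the lengths to obtain exactly $N$ vertices.

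A ball of radius $b$ in a cubic graph has at most $3\cdot2^b$ vertices. Hence $G_0$ has diameter at least $m\log_2(2q/3)$. This is $\Omega(\Lambda)$, because $q\ge\max\{2,N\sqrt\rho/6\}$.

To bound the Laplacian gap, let $f$ be a function on $G_0$ and let $\bar f$ be its mean over the original vertices. Let $\mathcal E_e$ be the sum of its squared increments along the path replacing $e$, and put $\mathcal E=\sum_e\mathcal E_e$. Any two vertices $v,v'$ on that path satisfy $(f(v)-f(v'))^2\le2m\mathcal E_e$. The gap of the expander therefore gives
$$\sum_{v\text{ original}}(f(v)-\bar f)^2\le2m\mathcal E/c_0.$$
Choose an endpoint $v_e$ of each path. Each path has at most $3m$ vertices, and each original vertex is chosen at most three times. Thus
$$\sum_{v\in G_0}(f(v)-\bar f)^2\le\sum_e3m\big(4m\mathcal E_e+2(f(v_e)-\bar f)^2\big)\le\Big(12+\frac{36}{c_0}\Big)m^2\mathcal E.$$
This proves the claimed Laplacian gap.

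**The gossip matrix.** Let $\mathcal L$ be the Laplacian of $G_0$, let $j=\lceil12/c_1\rceil$, and put $W_1=(I-\mathcal L/6)^j$. This is a positive semidefinite gossip matrix. As $\rho\le1/2$, it satisfies $\sigma_2(W_1)\le e^{-2\rho}\le1-\rho$. With $\theta=\rho/(1-\sigma_2(W_1))\in(0,1]$, the matrix $W=(1-\theta)I+\theta W_1$ has spectral gap exactly $\rho$. Its edges join vertices within distance $j$ in $G_0$. Its diameter is therefore at least $\mathrm{diam}(G_0)/j=\Omega(\Lambda)$. $\blacksquare$

### D.3 Proof of Theorem 10

**The logarithmic term.** Under $\mathbb P$, let every agent have independent Bernoulli losses with means $\frac12+\delta(k)$. For $k\ne k^\star$, obtain $\mathbb P_k$ by changing the mean of arm $k$ to $\frac12-\delta(k)$. The KL divergence between these two Bernoulli laws is at most $16\delta(k)^2$.

Let $n_k$ be the total number of pulls of arm $k$ by all agents, and let $E=\{n_k>NT/2\}$. View the network as one policy. By Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1),
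$$\mathbb P(E)+\mathbb P_k(E^c)\ge\tfrac12\exp\big(-16\delta(k)^2\,\mathbb En_k\big).$$
The agents' average regret is at least $T\delta(k)\mathbb P(E)/2$ under $\mathbb P$, and at least $T\delta(k)\mathbb P_k(E^c)/2$ under $\mathbb P_k$. Both are at most $\bar R$, so
$$\mathbb En_k\ge\frac{\log_+\big(T\delta(k)/(8\bar R)\big)}{16\delta(k)^2}.$$
Under $\mathbb P$ we have $\mathrm{Reg}_T\ge\frac1N\sum_k\delta(k)\mathbb En_k$, which is at least twice the first term of the theorem.

**The network term.** Draw a uniform permutation $\phi$ of $[K]$. Give each agent in $F$ the constant losses $\frac N{|F|}\delta(\phi(k))\le1$, and give all other agents zero losses. The gap vector is $\delta\circ\phi$.

The first $L$ actions of $u$ are independent of $\phi$, so each has expected gap $\bar\delta$. Later rounds contribute nonnegative regret. For some permutation, $\mathrm{Reg}_T\ge L\bar\delta\ge\frac12\min\{T,D\}\bar\delta$, which is twice the second term of the theorem.

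The larger of the two lower bounds is at least their average, which proves the claim. $\blacksquare$
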